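# One Chance Constraint with Independent Bernoulli Variables Is NP^PP-Complete: The Complexity of Storage Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational complexity of a basic chance-constrained problem. A storage budget is divided fractionally among nodes that are accessible independently with given rational probabilities. The goal is to minimize the probability that the accessible nodes hold less than one unit. The problem has no integer variables, no dependencies, and no data besides the probabilities and the budget, which are written in binary. We prove that its decision variant is NP^PP-complete and that computing an optimal allocation is NP^PP-hard, even for budgets below 15. For unrestricted budgets, approximating the minimum failure probability within any constant factor is NP-hard, and an NP oracle suffices for arbitrarily good relative approximations. The completeness result carries over to linear programs with a single chance constraint and to Value-at-Risk optimization with independent Bernoulli assets.

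**Keywords:** stochastic optimization, computational complexity, chance constraints, storage allocation, Value-at-Risk

## 1 Introduction

Stochastic optimization combines a search over solutions with a summation over scenarios. For succinctly described distributions, lower bounds typically capture the summation and stop at #P-hardness [2, 6, 10, 11]. De Campos, Stamoulis and Weyland [4] accounted for both parts. They placed the decision variants of a general scenario-based model, with values of polynomial length, in $NP^{\#P[1]}$, which equals $NP^{PP}$ [20]. They also showed that a vehicle routing problem with dependent customers attains this bound. They asked whether a natural problem without dependencies can be equally hard, and which properties cause the hardness. They also proposed the study of inapproximability.

We address these questions for the program

$$\min\ \Pr\Big[\sum_{j=1}^N w_jX_j<1\Big]\quad\text{subject to}\quad \sum_{j=1}^N w_j\le T,\quad w\ge 0, \tag{1}$$

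where the $X_j$ are independent Bernoulli variables. It describes routing with erasure codes in delay tolerant networks [12] and the allocation of coded data to unreliable storage nodes [14, 19]. Daskalakis, De, Diakonikolas, Moitra and Servedio [3] gave an additive approximation scheme for probabilities bounded away from 0 and 1. They note that evaluating a given $w$ is #P-hard. This does not imply that the optimum is hard, since the vectors that are hard to evaluate need not be optimal. We know of no earlier hardness result for the optimum of (1), not even NP-hardness.

We show that the decision variant of (1) is $NP^{PP}$-complete under many-one reductions, and that finding an optimal allocation is $NP^{PP}$-hard. Thus the upper bound of [4] is attained without dependencies, and also without integrality or combinatorial constraints. We further show that the minimum failure probability cannot be approximated within any constant factor unless $P=NP$.

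The closest lower bounds rely on features that (1) lacks. The NP-hardness proofs for Value-at-Risk [1] and for chance-constrained linear programs [17] encode an instance in an explicit list of scenarios. Kaczmarek and Rothe [13] prove $NP^{PP}$-completeness for adding players to a weighted voting game, where the weights belong to the input and the choice is discrete. In (1) the optimizer chooses every weight. A reduction therefore has to impose an exponentially precise weight vector through the probabilities alone, and still leave a hard choice open.

We use two classical ideas for this purpose. One is the device of actual and dummy elements in Garey and Johnson's reduction to 4-Partition [7]. The other is the Neyman–Pearson argument by which log-odds weights give the best weighted majority rule [18].

Section 2 defines the model and Section 3 gives the upper bounds. Section 4 contains the hardness proofs. Section 5 discusses their implications and limits.

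## 2 The Allocation Model

For a vector $w$ and a set $S$ of indices we write $w(S)=\sum_{j\in S}w_j$. The expression $x\pm y$ stands for a number at distance at most $y$ from $x$. All input numbers are rational and written in binary.

An instance consists of probabilities $p_1,\dots,p_N\in(0,1)$ and a budget $T>0$. The random set $\mathbf X\subseteq[N]$ of accessible nodes contains each node $j$ independently with probability $p_j$. An *allocation* is a vector $w\in\mathbb R_{\ge0}^N$ with $w([N])\le T$. Its *failure probability* is
$$\varphi(w)=\Pr[w(\mathbf X)<1].$$
Since $\varphi$ takes finitely many values, it attains a minimum $\varphi^\star$.

**Problem 1 (Storage Allocation, Decision Variant).** Given an instance and $b\in\mathbb Q$, decide whether $\varphi^\star\le b$.

**Problem 2 (Storage Allocation, Optimization Variant).** Given an instance, compute a rational allocation $w$ with $\varphi(w)=\varphi^\star$.

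Problem 1 has two equivalent readings. It asks whether the chance-constrained linear program
$$\min\Big\{\sum_j w_j:\ \Pr\Big[\sum_j w_jX_j\ge1\Big]\ge1-b,\ w\ge0\Big\}$$
has value at most $T$. It also asks whether one unit of capital can be divided among independent assets with returns in $\{0,1\}$ so that the total return is at least $1/T$ with probability at least $1-b$. The latter is the decision variant of Value-at-Risk optimization.

## 3 Upper Bounds

The upper bounds follow the pattern of [4] once the continuous solution space has been replaced by a finite one. For approximations we use the result of Li and Shi [15]: the probability that a sum of independent, explicitly given, nonnegative integer random variables is at most a given integer has a deterministic fully polynomial approximation scheme with relative error.

**Theorem 1.** *The following statements hold for Storage Allocation.*

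*(i) The decision variant is in $NP^{PP}$.*

*(ii) The optimization variant is in $FP^{NP^{PP}}$.*

*(iii) For $0<\varepsilon\le1$, an allocation with $\varphi(w)\le(1+\varepsilon)\varphi^\star$ can be found with an NP oracle in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Let $w$ be optimal. Consider the polytope of allocations $w'$ that satisfy $w'(S)\ge1$ whenever $w(S)\ge1$. All its points are optimal. A vertex solves a nonsingular linear system with a 0/1 matrix and right-hand sides in $\{0,1,T\}$, so it has polynomial length. We may therefore restrict attention to allocations of polynomial length.

Multiplying $\varphi(w)$ by the product of the denominators of the $p_j$ gives a #P function. Guessing $w$ proves (i). Binary search on the value, followed by prefix search on $w$, proves (ii).

For (iii), clear the denominators of $w$ and apply [15] with relative error $\varepsilon/4$. The resulting estimate of $\varphi(w)$ is computable in polynomial time, so an NP oracle can minimize it. A minimizer is within a factor $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$ of the optimum. □

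## 4 Hardness Results for Storage Allocation

We first show that the single threshold and single budget of (1) can simulate many thresholds linked by covering constraints. We then encode E-MAJ-SAT in the multiplicity of the most frequent subset sum of a list of integers. A system of ten thresholds forces an optimal allocation to find this sum. The same simulation, applied to large systems, gives the inapproximability result.

### 4.1 Problem Definitions

**Problem 3 (E-MAJ-SAT).** Given a Boolean formula $F(x,u)$ and an integer $1\le\tau\le2^{|u|}$, decide whether there is an $x$ for which at least $\tau$ assignments $u$ satisfy $F(x,u)$.

This problem is $NP^{PP}$-complete, already when $\tau$ is the majority threshold [16]. Our intermediate problem is the following.

**Definition 1 (Threshold System).** A *threshold system of rank $r$* consists of:

- a vertex set $I$, partitioned into parts $I_1,\dots,I_r$, with rational weights $\mu_i>0$;
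- a nonempty set $E$ of edges, each containing exactly one vertex of each part, such that every vertex lies in an edge;
- $n\ge0$ *coins* with rational probabilities $q_j\in(0,1)$.

The random set $\mathbf Y\subseteq[n]$ contains each coin $j$ independently with probability $q_j$. A *solution* is a pair $(v,t)\in\mathbb R_{\ge0}^n\times\mathbb R^I$ such that
$$t(e)>V\quad\text{for all }e\in E,\qquad\text{where }V=v([n]).$$
Vertex $i$ *accepts* a set $Y\subseteq[n]$ if $v(Y)\ge t_i$, and *rejects* it otherwise. The *loss* of the solution is
$$\ell(v,t)=\sum_{i\in I}\mu_i\Pr[i\text{ rejects }\mathbf Y].$$

### 4.2 Simulating Threshold Systems

**Lemma 1.** *Fix $r\ge2$. Given a threshold system of rank $r$, an integer $\Gamma\ge1$ and a rational $\varepsilon>0$, one can compute in polynomial time an instance of Storage Allocation and a rational $\Lambda>0$ with the following properties.*

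*(a) For every solution $(v,t)$ with integer entries in $[0,\Gamma]$, there is an allocation $w$ with $\varphi(w)\le\Lambda(\ell(v,t)+\varepsilon)$.*

*(b) From every rational allocation $w$ one can compute in polynomial time a solution $(v,t)$ with $\Lambda\,\ell(v,t)\le\varphi(w)$.*

*The budget lies strictly between $D-1$ and $D$, where $D=|I|+|E|$. The nodes are the coins, with their given probabilities, and $3|I|+(r+1)|E|$ further nodes with probabilities above $1/2$.*

*Proof.* Number the vertices $1,\dots,|I|$, and let $d_i$ be the number of edges containing $i$. Multiplying $\varepsilon$ and all $\mu_i$ by a common factor only rescales $\Lambda$. We may thus assume $\mu_i\ge d_i$.

**Control nodes and rows:** The set $U$ of further nodes, called *control nodes*, contains:

- for each vertex $i$, a *head* $h_i$, an *original* $o_i$, and $d_i$ *copies*;
- for each edge $e$, a head $h_e$;
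- for each part $I_k$, one *marker* and $|I_k|-1$ *spares*.

A *row* is a subset of $U$ of one of four types:

1. $h_i$, $o_i$, and a spare of the part of $i$;
2. $h_e$ and the originals of all $i\in e$;
3. $h_e$ and one copy of each $i\in e$;
4. $h_i$, one copy of $i$, and the marker of the part of $i$.

Rows of types 1–3 are *hard*. The $d_i$ rows of type 4 that contain $h_i$ are the *soft rows of $i$*. For fixed $r$ there are polynomially many rows. They have the following property.

$(\ast)$ *For any edge $e$ and any choice of one soft row for each $i\in e$, the chosen rows together with $D-r$ suitable hard rows partition $U$.*

To see this, take the row of type 2 for $e$. For every $i\notin e$ take a row of type 1, using distinct spares. For every other edge take a row of type 3, using distinct unused copies. Each control node is then used exactly once.

**Recognizing rows by a sum:** We construct polynomially bounded positive integers $W(u)$, $u\in U$, and $R$, such that a set $S\subseteq U$ has $W(S)=R$ if and only if it is a row.

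Put $s_k=1$ for $k<r$ and $s_r=1-r$. Only the empty and the full subfamily of these numbers sum to zero. Denote the unit vectors of $\mathbb Z^{3r+2}$, in order of decreasing significance, by
$$\mathsf{head},\quad \mathsf{count}_1,\dots,\mathsf{count}_r,\quad \mathsf{token}_1,\dots,\mathsf{token}_r,\quad \mathsf{name}_1,\dots,\mathsf{name}_r,\quad \mathsf{shift}.$$
For $i\in I_k$ let $\chi_i=\mathsf{count}_k+i\cdot\mathsf{name}_k$. Assign vectors to the control nodes as follows.

| Node | Vector |
|---|---|
| copy of $i\in I_k$ | $\chi_i$ |
| original of $i\in I_k$ | $\chi_i+s_k\,\mathsf{shift}$ |
| marker of $I_k$ | $\mathsf{token}_k$ |
| spare of $I_k$ | $\mathsf{token}_k-s_k\,\mathsf{shift}$ |
| $h_i$ for $i\in I_k$ | $\mathsf{head}-\chi_i-\mathsf{token}_k$ |
| $h_e$ | $\mathsf{head}-\sum_{i\in e}\chi_i$ |

Every row sums to $\mathsf{head}$. Conversely, a set with this sum contains exactly one head.

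If that head is $h_i$, the count, token and name coordinates force exactly two more nodes. One is the original or a copy of $i$, and the other is the marker or a spare of its part. The shift coordinate leaves only types 1 and 4.

If the head is $h_e$, the rest of the set consists of the original or a copy of each $i\in e$. The shift coordinate leaves only types 2 and 3.

Let $W(u)$ be the vector of $u$ read as a number in base $K=|U||I|+1$, and let $R=K^{3r+1}$. A nonzero vector whose digits have absolute value below $K$ represents a nonzero number with the sign of its leading digit. Hence all $W(u)$ are positive, and $W(S)=R$ holds exactly for the rows. By $(\ast)$, $W(U)=DR$.

**Probabilities and budget:** Put $G=\prod_i(\mu_i/d_i)$, and choose an integer $M\ge2$ of polynomial length with
$$M\ge 2^{|U|}G/\varepsilon,\qquad M\cdot\Pr[\mathbf Y=\emptyset]\ge\sum_i\mu_i .$$
Control node $u$ receives the odds
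$$\frac{p_u}{1-p_u}=\gamma_uM^{2W(u)},$$
where $\gamma_u=\mu_i/d_i$ for $u=h_i$, $\gamma_u=1/M$ for a marker, and $\gamma_u=1$ otherwise. These odds exceed 1. They have polynomial length because $W$ is polynomially bounded. Set
$$\Lambda=M^{2R-1}\prod_{u\in U}(1-p_u),\qquad \eta=\frac1{R\,|U|\,(n+2)\,\Gamma},\qquad T=D-\eta .$$
The probability that the set of accessible control nodes equals $S$ is

- exactly $\Lambda\mu_i/d_i$ if $S$ is a soft row of $i$;
- at least $\Lambda M$ if $S$ is a hard row;
- at most $\Lambda G/M$ if $W(S)<R$.

The sets of the last kind have total probability at most $\Lambda\varepsilon$.

**From solutions to allocations:** Let $(v,t)$ be as in (a), so that $t(e)\ge V+1$ for every edge. Define $y\in\mathbb Z^U$ by $y(h_i)=-t_i$ and
$$y(o_i)=\begin{cases}t_i-(V+1)&\text{if } i\in I_1,\\ t_i&\text{otherwise.}\end{cases}$$
Let $y=V+1$ on the spares of $I_1$, and $y=0$ on all remaining control nodes.

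The sum of $y$ is zero on rows of types 1 and 3. It is $t(e)-V-1\ge0$ on the row of type 2 for $e$, and $-t_i$ on each soft row of $i$. Moreover, $y(U)=-(V+1)$.

Give weight $W(u)/R+\eta y(u)$ to control node $u$, and weight $\eta v_j$ to coin $j$. The total is $D-\eta=T$. Since $|y(u)|\le(n+2)\Gamma$, we have $|\eta y(S)|\le1/R$ for all $S\subseteq U$. So the weights are nonnegative, and every $S$ with $W(S)>R$ has weight at least 1. Hard rows also have weight at least 1.

A failure therefore occurs only if the accessible control nodes form a set with $W(S)<R$, or form a soft row of a vertex that rejects $\mathbf Y$. This proves (a).

**From allocations to solutions:** Let $w$ be an allocation. If some hard row has weight below 1, then
$$\varphi(w)\ge\Lambda M\Pr[\mathbf Y=\emptyset]\ge\Lambda\sum_i\mu_i,$$
and we return $v=0$ and $t=(1,\dots,1)$.

Otherwise, let $v$ be the restriction of $w$ to the coins, and let $1-t_i$ be the largest weight of a soft row of $i$. For every edge $e$, property $(\ast)$ gives $w(U)\ge D-t(e)$. The budget gives $w(U)+V\le D-\eta$. Thus $t(e)>V$, and $(v,t)$ is a solution. If the accessible control nodes form a soft row of $i$ and $i$ rejects $\mathbf Y$, then $w$ fails. Summing over these disjoint events proves (b). □

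### 4.3 The Most Frequent Subset Sum

For positive integers $(c_j)_{j\in J}$, a *class* is the family of all subsets of $J$ with one given sum $c(S)$. Let $\nu^\star$ be the largest size of a class. Since no target sum is prescribed, the following reduction has to make all unintended sums infrequent.

**Lemma 2.** *From an instance of E-MAJ-SAT one can compute in polynomial time positive integers $(c_j)_{j\in J}$, an integer $\nu^\circ$, and two sets $S_0,S_1\subseteq J$ whose classes have size $\nu^\circ$, such that the following holds. For a yes-instance, $\nu^\star>\nu^\circ$. For a no-instance, every class other than those of $S_0$ and $S_1$ has size less than $\nu^\circ$.*

*Proof.* We first pad the formula to a circuit $C$. Add one bit to $x$ and three bits $u',u'',u'''$ to $u$.

- If the new $x$-bit is 0, then $C$ accepts when $(u'',u''')\ne(0,0)$ or $F(x,u)$ holds.
- If the new $x$-bit is 1 and all other $x$-bits are 0, then $C$ accepts when $(u'',u''')\ne(0,0)$ or $(u,u')$ is among the first $2\tau-1$ strings. Call this first input $x^\circ$.
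- In all other cases $C$ rejects.

From now on $x$ and $u\in\{0,1\}^m$ denote the padded inputs, and $\mathrm{acc}(x)$ is the number of $u$ with $C(x,u)=1$. The number $\mathrm{acc}(x^\circ)$ is known, odd, and greater than $\frac34 2^m$. All other values of $\mathrm{acc}$ are even. One of them exceeds $\mathrm{acc}(x^\circ)$ exactly for a yes-instance. We may assume that $C$ consists of NOT gates and binary AND gates.

**The equations:** We build linear equations in 0/1 variables whose integer right-hand sides are left open. The *free variables* are $u_1,\dots,u_m$ and two more bits $\alpha,\beta$. An *adder* introduces two new variables $g,s$ and an equation
$$\lambda-2g-s=d,$$
where $\lambda$ is a linear form in earlier variables. For fixed right-hand sides, an assignment of the free variables has at most one extension satisfying all adders.

A *wire* is a linear form $g$ or $\alpha+\beta-g$, where $g$ comes from an adder. A NOT gate maps the wire $\omega$ to the wire $\alpha+\beta-\omega$. We introduce the following adders in order, with the gates sorted topologically. Each represents its input or gate by its variable $g$.

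| Purpose | $\lambda$ | Intended $d$ |
|---|---|---|
| reference wire $g_0$ | $\alpha+\beta$ | $0$ or $-1$ |
| input $x_i$ | $\alpha+\beta$ | $0$ or $-1$ |
| input $u_i$ | $u_i+\alpha+\beta$ | $0$ |
| AND of $\omega$ and $\omega'$ | $\omega+\omega'+g_0$ | $0$ |

A last equation has left-hand side $\omega_{\rm out}+g_0-\alpha-\beta$, where $\omega_{\rm out}$ is the output wire. Its intended right-hand side is 0.

**Intended right-hand sides:** Suppose that the adders in an initial segment have intended right-hand sides. By induction, every assignment of the free variables extends to these adders, and their wires take values in $\{0,1\}$ as follows.

- If $\alpha=\beta$, all wires equal $\alpha$.
- If $\alpha\ne\beta$, adders of the first two kinds give $g=-d$, those of the third kind give $g=u_i$, and those of the fourth kind give the majority of $\omega,\omega',g_0$.

In the second case the values $\omega\oplus g_0$ form a computation of $C$. Its first input $x$ is determined by the right-hand sides, and its second input has the bits $u_i\oplus g_0$.

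If all right-hand sides are intended, the last equation holds exactly when $\alpha=\beta$ or this computation accepts. There are then $2^{m+1}+2\,\mathrm{acc}(x)$ solutions. Each $x$ arises from exactly two intended vectors of right-hand sides, one for each value of $g_0$. Put
$$\nu^\circ=2^{m+1}+2\,\mathrm{acc}(x^\circ)>\tfrac78\,2^{m+2}.$$

**Other right-hand sides:** Consider the first equation whose right-hand side $d$ is not intended. Suppose that it is an adder. If $d$ is too large, the equation has no solution when $\alpha=\beta=0$ and, for an adder of the third kind, $u_i=0$. If $d$ is too small, the same holds with 1 in place of 0. If instead it is the last equation, it fails whenever $\alpha=\beta$. In every case there are at most $\frac78 2^{m+2}<\nu^\circ$ solutions.

**Passing to integers:** Let $J$ be the set of all variables. Assign to each variable its column of coefficients, read in base 16. In each equation the absolute values of the coefficients sum to at most 10, and no column is zero. So the assigned integers are nonzero, and two assignments have the same sum if and only if all their left-hand sides agree.

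Replace each negative integer by its absolute value and complement the corresponding variable. This shifts all sums by one constant and preserves the class sizes. For $S_0$ and $S_1$ take the solutions in which the original free variables are all zero, for the two right-hand sides belonging to $x^\circ$. □

### 4.4 Hardness of the Decision Variant

We now turn the integers of Lemma 2 into a threshold system of rank 3. The coins are almost fair, and their biases encode prescribed sizes. Three heavy pairs of vertices force $v$ to respect these sizes. Two light vertices then gain from every set of coins whose weight falls into a short window, and the best window holds a largest class.

**The coins:** Every $j\in J$ becomes a coin of size $a_j=8c_j$. We add a *unit coin* $z$ of size 1. Let $L=2^{H+1}$ be the least power of two with $L\ge a(J)+16$. For $h=1,\dots,H$ we add a pair of *ruler coins* $z_h^-$ and $z_h^+$, of sizes $4^hL$ and $4^hL+2^h$.

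Let $n$ be the number of coins, and let $A$ be their total size, which is odd. We write $\bar Y=[n]\setminus Y$. Put
$$\delta=2^{-2n-12}A^{-2},\qquad \Omega=2^{n+2}/\delta,\qquad q_j=\frac{1+\delta a_j}{2}.$$

**The vertices and edges:** The three parts are
$$\{P,\ \mathrm{unit}',\ \mathrm{gap},\ \mathrm{ruler}\},\qquad \{Q,\ \mathrm{gap}',\ \mathrm{ruler}',\ O\},\qquad \{\mathrm{unit},\ O'\}.$$
The five edges are
$$\{P,Q,\mathrm{unit}\},\quad\{\mathrm{gap},Q,O'\},\quad\{\mathrm{unit}',O,\mathrm{unit}\},\quad\{\mathrm{gap},\mathrm{gap}',O'\},\quad\{\mathrm{ruler},\mathrm{ruler}',O'\}.$$
The *heavy pairs* are the pairs $(i,i')$ with $i\in\{\mathrm{unit},\mathrm{gap},\mathrm{ruler}\}$. Their target thresholds are the integers
$$\theta_{\rm unit}=1,\qquad\theta_{\rm gap}=2L,\qquad\theta_{\rm ruler}=(A+5)/2,$$
all of which lie in $[1,A]$. With $\kappa_i=2\theta_i-1-A$, the vertex weights are
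$$\mu_i=\Omega(1-\delta\kappa_i),\qquad\mu_{i'}=\Omega(1+\delta\kappa_i),\qquad\mu_P=\mu_Q=1,\qquad\mu_O=\mu_{O'}=2^{n+3}\Omega .$$

Define
$$\Delta_i(Y)=a(Y)-a(\bar Y)-\kappa_i=2(a(Y)-\theta_i)+1 .$$
This is an odd integer, and it is positive exactly when $a(Y)\ge\theta_i$. We will measure losses against the number
$$\tilde\ell=3\Omega+1-4\sum_i\sum_{Y\subseteq[n]}|\Delta_i(Y)|,$$
where $i$ runs over the three heavy pairs. Sums of this form are hard to compute in general. The ruler is designed to make these three easy, which is needed for a many-one reduction.

**Lemma 3.** *The number $\tilde\ell$ can be computed in polynomial time.*

*Proof.* We have $\sum_Y\Delta_i(Y)=-2^n\kappa_i$, so it suffices to sum the negative terms. For $i=\mathrm{unit}$ only $Y=\emptyset$ contributes. For $i=\mathrm{gap}$ exactly the subsets of $J\cup\{z\}$ contribute, and their terms sum to $2^{|J|+1}(a(J)+2-4L)$.

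For $i=\mathrm{ruler}$ we have $\kappa_i=4$. We compute the mean of $|\Delta_i(Y)|$ for uniformly random $Y$. Call a pair of ruler coins *split* if $Y$ contains exactly one of them.

With probability $2^{-(H-h+1)}$, the unsplit pair of largest index is pair $h$. It contributes $2\cdot4^hL+2^h$ to $\Delta_i(Y)$, with a uniform sign that is independent of the other terms. Those terms have total absolute value at most $\frac23 4^hL+2L$, which is smaller. The conditional mean of $|\Delta_i(Y)|$ is therefore $2\cdot4^hL+2^h$.

With probability $2^{-H}$ all pairs are split. Let $S=Y\cap J$. Put $\epsilon_0=1$ if $z\in Y$ and $\epsilon_h=1$ if $z_h^+\in Y$, and let these signs be $-1$ otherwise. Then
$$\Delta_{\rm ruler}(Y)=\zeta(S)+\sum_{h=0}^H\epsilon_h2^h,\qquad\text{where }\zeta(S)=2a(S)-a(J)-4. \tag{2}$$
The last sum is uniform on the $L$ odd integers between $-L$ and $L$. The number $\zeta=\zeta(S)$ is even and satisfies $|\zeta|\le L$. For fixed $S$, the mean of the absolute value of (2) is thus
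$$\frac{(L+\zeta)^2+(L-\zeta)^2}{4L}=\frac{L^2+\zeta^2}{2L}.$$
Finally, the mean of $\zeta(S)^2$ is $16+\sum_{j\in J}a_j^2$. □

**The window:** The *window* of a solution is the family
$$\mathcal W=\{Y\subseteq[n]:\ P\text{ accepts }Y\text{ and }Q\text{ accepts }\bar Y\}.$$

**Lemma 4.** *(a) Some solution with integer entries in $[0,A]$ has loss at most $\tilde\ell-(\nu^\star-\frac1{64})2^{-n}$.*

*(b) If a solution has loss at most $\tilde\ell$, then its loss is at least $\tilde\ell-(|\mathcal W|+\frac1{64})2^{-n}$, and $Y\mapsto Y\cap J$ maps $\mathcal W$ injectively into a single class.*

*Proof.* We start with estimates used in both parts. If $\sum_j|x_j|\le\sigma\le1$, then
$$\Big|\prod_j(1+x_j)-1-\sum_jx_j\Big|\le e^\sigma-1-\sigma\le\sigma^2.$$
Taking $\sigma=2\delta A$ gives, for each heavy pair and each $Y$,
$$\begin{aligned}\mu_i\Pr[\mathbf Y=Y]&=2^{-n}\Omega+4\Delta_i(Y)\pm2^{-2n-8},\\ \mu_{i'}\Pr[\mathbf Y=\bar Y]&=2^{-n}\Omega-4\Delta_i(Y)\pm2^{-2n-8}.\end{aligned}\tag{3}$$
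The first quantity is the price paid when $i$ rejects $Y$, and the second is the price paid when $i'$ rejects $\bar Y$. Both prices exceed 7, and they differ by more than 7. The second is the smaller one exactly when $a(Y)\ge\theta_i$.

Let $\ell_0$ be the sum of the smaller prices over all $Y$ and all three pairs. By (3),
$$\ell_0=\tilde\ell-1\pm3\cdot2^{-n-8}.\tag{4}$$

Next, $\Pr[\mathbf Y=Y]=2^{-n}(1\pm2\delta A)$. Let $\mathcal B$ be the family of sets $Y$ such that $P$ rejects $Y$ and $Q$ rejects $\bar Y$. The vertices $P$ and $Q$ together make $2^n-|\mathcal W|+|\mathcal B|$ rejections, so they contribute
$$1-2^{-n}|\mathcal W|+2^{-n}|\mathcal B|\pm2^{-n-8}\tag{5}$$
to the loss. The errors in (4) and (5) add up to $2^{-n}/64$.

(a) Let $y$ be a most frequent subset sum of the $c_j$. Take $v=a$ and
$$t_i=\theta_i,\qquad t_{i'}=A+1-\theta_i,\qquad t_P=8y,\qquad t_Q=A-8y,\qquad t_O=t_{O'}=0 .$$
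Since $8y<L$, every edge has $t(e)\ge A+1$. For each $Y$, each heavy pair pays just the smaller price. The family $\mathcal B$ is empty, and $\mathcal W=\{Y:a(Y)=8y\}$ has $\nu^\star$ members. Now (4) and (5) give the claim.

(b) If $t_O>0$ or $t_{O'}>0$, the corresponding vertex rejects the empty set, which has probability at least $2^{-n-1}$. The loss is then at least $4\Omega>\tilde\ell$. Hence $t_O,t_{O'}\le0$, and the edge constraints imply
$$t_i+t_{i'}>V\quad\text{for each heavy pair},\qquad t_{\rm gap}+t_Q>V.$$
Because $v(Y)+v(\bar Y)=V$, each heavy pair pays at least one of the two prices in (3) for every $Y$. If it ever paid the larger price, or both, the loss would be at least $\ell_0+7>\tilde\ell$. So the heavy pairs contribute exactly $\ell_0$, and (4) and (5) give the stated lower bound. Moreover, for $i\in\{\mathrm{unit},\mathrm{gap},\mathrm{ruler}\}$,
$$i\text{ accepts }Y\iff\Delta_i(Y)>0.\tag{6}$$
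We apply (6) to the three vertices in turn.

*The gap.* If $Y\in\mathcal W$, then $Q$ accepts $\bar Y$, so gap rejects $Y$. Thus $a(Y)<2L$, which means that $Y\subseteq J\cup\{z\}$.

*The unit.* This vertex accepts $\{z\}$, so $t_P+t_Q+v_z>V$. For $Y,Y'\in\mathcal W$ we have $v(Y')\ge t_P$ and $V-v(Y)\ge t_Q$. Consequently,
$$v(Y)<v(Y')+v_z\qquad\text{for all }Y,Y'\in\mathcal W.\tag{7}$$

*The ruler.* We claim that for $S,S'\subseteq J$,
$$c(S)>c(S')\quad\Longrightarrow\quad v(S)>v(S')+2v_z.\tag{8}$$
Consider sets that split all ruler pairs, so that (2) applies. The sum $\sum_{h=2}^H\epsilon_h2^h$ takes every value that is congruent to 4 modulo 8 and has absolute value at most $L-4$. Also $\zeta(S)\equiv4\pmod 8$ and $|\zeta(S)|\le L-12$. By choosing $\epsilon_2,\dots,\epsilon_H$, we can therefore make $\zeta(S)+\sum_{h\ge2}\epsilon_h2^h$ equal to 0, and we can also make it equal to 8.

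With the value 0, the ruler vertex accepts the set with $(\epsilon_1,\epsilon_0)=(1,-1)$ and rejects the set with $(\epsilon_1,\epsilon_0)=(-1,1)$. Comparing their weights gives
$$v(z_1^+)-v(z_1^-)>v_z.$$
With the value 8, it accepts the set with $(\epsilon_1,\epsilon_0)=(-1,-1)$. Keep $\epsilon_2,\dots,\epsilon_H$, replace $S$ by $S'$, and take $(\epsilon_1,\epsilon_0)=(1,1)$. Since $\zeta(S')\le\zeta(S)-16$, the value of (2) is now at most $-5$, and this set is rejected. Comparing weights gives
$$v(S)+v(z_1^-)>v(S')+v(z_1^+)+v_z .$$
The last two inequalities imply (8).

Now let $Y,Y'\in\mathcal W$. If $c(Y\cap J)>c(Y'\cap J)$, then (8) gives
$$v(Y)\ge v(Y\cap J)>v(Y'\cap J)+2v_z\ge v(Y')+v_z,$$
contradicting (7). So all sets $Y\cap J$ lie in one class. By (7), no two members of $\mathcal W$ differ only in $z$. This proves injectivity. □

**Completing the reduction:** Apply Lemma 1 with $r=3$, $\Gamma=A$ and $\varepsilon=2^{-n}/64$. The system has ten vertices and five edges, so $D=15$ and there are 50 control nodes.

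Let $w$ be any rational optimal allocation, and let $(v,t)$ be the solution that Lemma 1(b) computes from it. Lemmas 1 and 4(a) give
$$\ell(v,t)\le\varphi^\star/\Lambda\le\tilde\ell-\big(\nu^\star-\tfrac1{32}\big)2^{-n}.$$
Lemma 4(b) therefore applies and yields $\nu^\star-\frac3{64}\le|\mathcal W|\le\nu^\star$. Hence
$$|\mathcal W|=\nu^\star\qquad\text{and}\qquad\varphi^\star/\Lambda=\tilde\ell-\big(\nu^\star\pm\tfrac1{32}\big)2^{-n}.\tag{9}$$
By Lemma 3, the bound
$$b=\Lambda\Big(\tilde\ell-\big(\nu^\circ+\tfrac12\big)2^{-n}\Big)$$
is computable in polynomial time. By (9), $\varphi^\star\le b$ holds if and only if $\nu^\star>\nu^\circ$. By Lemma 2, this is the case exactly for the yes-instances of E-MAJ-SAT. Together with Theorem 1, we obtain the main result.

**Theorem 2.** *The decision variant of Storage Allocation is $NP^{PP}$-complete under polynomial-time many-one reductions, even if $14<T<15$ and all probabilities exceed $1/2$.*

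The equivalences in Section 2 give the following consequence.

**Corollary 1.** *The decision variants of the linear program with one chance constraint and of the Value-at-Risk problem stated in Section 2, both with independent Bernoulli variables, are $NP^{PP}$-complete.*

### 4.5 Hardness of the Optimization Variant

An optimal allocation does not reveal its failure probability, which is hard to compute. In our instances, however, the answer can be read from the allocation itself.

Given an optimal $w$, compute $(v,t)$ as above. By (9) and Lemma 4(b), the map $Y\mapsto Y\cap J$ is a bijection from $\mathcal W$ onto a largest class. By Lemma 2, this class contains $S_0$ or $S_1$ exactly for a no-instance. All members of $\mathcal W$ are subsets of $J\cup\{z\}$. So the instance is a no-instance if and only if one of the four sets
$$S_0,\qquad S_0\cup\{z\},\qquad S_1,\qquad S_1\cup\{z\}$$
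belongs to $\mathcal W$. Each membership test consists of two linear inequalities.

**Theorem 3.** *The optimization variant of Storage Allocation is $NP^{PP}$-hard under polynomial-time reductions that make a single query, even if $14<T<15$ and all probabilities exceed $1/2$.*

### 4.6 Hardness of Approximation

Guruswami, Sachdeva and Saket [9] proved that, for every fixed $r\ge4$ and $\varepsilon>0$, it is NP-hard to approximate the minimum weight of a vertex cover in an $r$-uniform $r$-partite hypergraph, with the partition given, within a factor $\frac r2-1+\frac1{2r}-\varepsilon$.

Delete vertices of weight zero together with their edges, and then delete isolated vertices. Unless no edge remains, the hypergraph is a threshold system without coins. Let $\mathrm{vc}$ be the minimum weight of a cover.

In any solution, the vertices with $t_i>0$ form a cover, and its weight is the loss. Conversely, the indicator vector of a cover is a solution. Lemma 1 with $\Gamma=1$ and $\varepsilon=\min_i\mu_i$ therefore gives
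$$\Lambda\cdot\mathrm{vc}\le\varphi^\star\le2\Lambda\cdot\mathrm{vc}.$$
An approximation of $\varphi^\star$ within a factor $\rho$ approximates $\mathrm{vc}$ within $2\rho$. By Lemma 1(b), an allocation with $\varphi(w)\le\rho\varphi^\star$ also yields a cover of weight at most $2\rho\cdot\mathrm{vc}$. Choosing $r>4\rho+2$ proves the following.

**Theorem 4.** *For every constant $\rho\ge1$, it is NP-hard to approximate $\varphi^\star$ within a factor $\rho$, and it is NP-hard to find an allocation with $\varphi(w)\le\rho\varphi^\star$. Here the budget is unrestricted and the probabilities may be exponentially close to 1.*

## 5 Discussion and Conclusions

One linear chance constraint over independent Bernoulli variables already attains the general upper bound of [4]. In particular, an oracle for the exact failure probability does not make Storage Allocation solvable in polynomial time unless $P^{\#P}=NP^{\#P}$. Nor can its decision variant be rewritten in polynomial time as a mixed-integer linear feasibility problem unless $NP=NP^{PP}$.

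For this problem the additional level of hardness comes from nonconvexity. Suppose that the failure probability is replaced by the expected shortfall $\mathbb E\max\{0,1-w(\mathbf X)\}$. This is a maximum of affine functions with coefficients of polynomial length, and its values and subgradients can be computed with a #P oracle. The ellipsoid method [8] then minimizes it in $FP^{\#P}$.

Theorems 1, 2 and 4 also exhibit the gap between exact and approximate optimization anticipated in [4]. Exact optimization is as hard as $NP^{PP}$, while approximation within a constant factor is polynomial-time equivalent to NP. This gap does not depend on exponentially long objective values, which can occur in general weighted counting [5].

Our reductions use exponentially precise probabilities, and the optimal failure probabilities are exponentially small. They therefore do not exclude a fully polynomial scheme with additive error. In Theorems 2 and 3 the budget is bounded but remains part of the input. We leave open the complexity for a fixed budget, for equal probabilities, and for probabilities bounded away from 0 and 1.

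## References

1. S. Benati and R. Rizzi. A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. *European Journal of Operational Research*, 176(1):423–434, 2007.
2. C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.
3. C. Daskalakis, A. De, I. Diakonikolas, A. Moitra, and R.A. Servedio. A polynomial-time approximation scheme for fault-tolerant distributed storage. In *Proceedings of SODA*, 2014.
4. C.P. de Campos, G. Stamoulis, and D. Weyland. The computational complexity of stochastic optimization. In *Proceedings of ISCO*, 2014.
5. C.P. de Campos, G. Stamoulis, and D. Weyland. A structured view on weighted counting with relations to counting, quantum computation and applications. arXiv:1701.06386, 2017.
6. M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming*, 106(3):423–432, 2006.
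7. M.R. Garey and D.S. Johnson. *Computers and Intractability*. Freeman, 1979.
8. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
9. V. Guruswami, S. Sachdeva, and R. Saket. Inapproximability of minimum vertex cover on k-uniform k-partite hypergraphs. *SIAM Journal on Discrete Mathematics*, 29(1):36–58, 2015.
10. G.A. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159:557–569, 2016.
11. J. Hwang. A QPTAS for stochastic scheduling of Bernoulli jobs. arXiv:2610.11481, 2026.
12. S. Jain, M. Demmer, R. Patra, and K. Fall. Using redundancy to cope with failures in a delay tolerant network. In *Proceedings of SIGCOMM*, 2005.
13. J. Kaczmarek and J. Rothe. Control by adding players to change or maintain the Shapley–Shubik or the Penrose–Banzhaf power index in weighted voting games is complete for NP^PP. In *Proceedings of ECAI*, 2024.
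14. D. Leong, A.G. Dimakis, and T. Ho. Distributed storage allocations. *IEEE Transactions on Information Theory*, 58(7):4733–4752, 2012.
15. J. Li and T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. *Operations Research Letters*, 42(3):197–202, 2014.
16. M.L. Littman, J. Goldsmith, and M. Mundhenk. The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research*, 9:1–36, 1998.
17. J. Luedtke, S. Ahmed, and G.L. Nemhauser. An integer programming approach for linear programs with probabilistic constraints. *Mathematical Programming*, 122:247–272, 2010.
18. S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 23(2):289–297, 1982.
19. V. Ntranos, G. Caire, and A.G. Dimakis. Allocations for heterogenous distributed storage. In *Proceedings of ISIT*, 2012.
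20. J. Torán. Complexity classes defined by counting quantifiers. *Journal of the ACM*, 38(3):753–774, 1991.
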